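# Fast Local Infeasibility Detection with the Standard SQP Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Close to an infeasible stationary point, the directions of the standard sequential quadratic programming (SQP) method become unbounded and its steplengths vanish. We ask what rate of convergence these directions nevertheless permit. Suppose that exact Hessians and full dual steps are used, and that the primal step is divided by the factor by which the multipliers have just grown. Near a certificate of local infeasibility satisfying a rank condition and a second-order condition, the iteration then either stops at an inconsistent subproblem or converges Q-quadratically, with normalized multipliers, to a nearby certificate. The same steplength preserves quadratic convergence to regular solutions of feasible problems. Among runs converging to such a certificate, it is asymptotically the only steplength that gives Q-superlinear primal convergence. The limit is stationary for the constraint violation in a norm that depends on the run. We also give conditions under which the quadratic rate is attained by an exact line search on Powell's merit function, and by a safeguarded method that solves one quadratic program per iteration.

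## 1 Introduction

A nonlinear programming solver should answer quickly on instances that have no feasible point, as well as on those that have a solution. Byrd, Curtis and Nocedal [4] showed that one iteration can converge quadratically in both situations. Their method relaxes the linearized constraints and, guided by an auxiliary quadratic program (QP), reduces a penalty parameter at a controlled rate. Burke, Curtis and Wang [3] added global convergence and limited the work to two QPs per iteration. Augmented Lagrangian and interior point methods with similar local guarantees have followed [1, 6]. All of these methods alter the step computation and steer the weight given to the objective.

A reason for altering the step is given in [4, Section 2]. When standard SQP approaches an infeasible stationary point, its directions blow up and its steplengths tend to zero, and the rate is described as "linear at best". The first two observations are correct, but they concern only the length of the direction. They leave open where it points, and hence how fast standard SQP can be with the right steplength. This question does not appear to have been studied.

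We show that the direction acts as a Newton direction for a certificate of infeasibility, scaled incorrectly by a factor that the subproblem itself reveals. If $\mu_k$ and $\mu_{k+1}$ are the old and new multipliers, the right steplength is

$$\bar\alpha_k=\frac{1+\|\mu_k\|_1}{1+\|\mu_{k+1}\|_1}. \tag{1.1}$$

Under rank and second-order conditions, this formula gives local quadratic convergence (or finite termination) on feasible and infeasible problems alike. It needs one unmodified QP per iteration and no penalty update. In the infeasible case it needs neither strict complementarity nor an accurate initial multiplier, and every KKT point of a nonconvex subproblem is acceptable. The analysis in [4] requires the first two and a suitably chosen subproblem solution.

Two earlier results are closest in spirit. Todd [14] showed that interior point steps on an infeasible linear or conic program can be read, after rescaling, as Newton steps toward a Farkas certificate. Our normalization follows that idea. Kratzer [11] showed that certain stepsize controls make the damped Newton method for a square system converge rapidly to a point where the Jacobian is singular. There the equations alone determine the direction. Here it also depends on an objective, a changing active set, and a Hessian built from diverging multipliers.

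We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad 0\le g_i(x)\le b_i,\quad i=1,\dots,t, \tag{1.2}$$

where $b_i\in[0,\infty]$ and all functions have locally Lipschitz second derivatives. This covers inequalities, equations and ranges. Let $Y\subseteq\mathbb R^t$ be the box in which $g(x)$ must lie, and set

$$v_i(x)=\operatorname{dist}(g_i(x),[0,b_i]),\qquad v(x)=\sum_i v_i(x),\qquad v_N(x)=\min_{y\in Y}N(y-g(x)),$$

where $N$ is a norm on $\mathbb R^t$. Stationarity for distance measures of this kind was studied by Burke [2]. The measure $v$ of [4] corresponds to the $\ell_1$ norm.

Our limit is an infeasible stationary point of $v_N$ for a norm $N$ that depends on the run. For convex constraints this proves infeasibility. For nonconvex constraints it is only local information. It is weaker than the stationarity for a prescribed measure obtained in [3, 4], and the points at which line search methods stall on feasible problems [5, 15] can be of this kind. Theorem 3.8 shows that a method imposing the linearized constraints generally cannot reach a prescribed stationary point even at a uniform linear rate.

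Section 2 describes the iteration, and Section 3 contains the local analysis. Section 4 treats line searches and remote starting points, and Section 5 gives two examples. Throughout, $\|\cdot\|$ is the Euclidean norm, $\nabla g$ is the matrix with columns $\nabla g_i$, and arithmetic is exact.

## 2 A Standard SQP Framework

Let $L(x,\mu)=f(x)-\mu^Tg(x)$. The standard subproblem is

$$\min_d\ \nabla f(x_k)^Td+\tfrac12d^T\nabla^2_{xx}L(x_k,\mu_k)d\quad\text{s.t.}\quad g(x_k)+\nabla g(x_k)^Td\in Y. \tag{2.1}$$

Multipliers lie in the cone $D=\{\lambda:\lambda^i\ge0\text{ if }b_i=\infty\}$. For $\lambda\in D$, define

$$\nu_i(x,\lambda)=\min_{y\in Y}\lambda^i(y^i-g_i(x)),\qquad \nu(x,\lambda)=\sum_i\nu_i(x,\lambda).$$

These functions are locally Lipschitz and satisfy $\nu_i\le|\lambda^i|v_i$ and $\nu\le-\lambda^Tg$. In the absence of ranges, $\nu=-\lambda^Tg$. Every $d$ that is feasible for (2.1) satisfies

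$$\lambda^i\nabla g_i(x_k)^Td\ge\nu_i(x_k,\lambda)\quad\text{for all }\lambda\in D\text{ and all }i. \tag{2.2}$$

A KKT pair of (2.1) consists of a feasible $d_k$ and a vector $\mu_{k+1}\in D$ such that

$$\nabla f(x_k)+\nabla^2_{xx}L(x_k,\mu_k)d_k=\nabla g(x_k)\mu_{k+1},\qquad \mu_{k+1}^i\nabla g_i(x_k)^Td_k=\nu_i(x_k,\mu_{k+1})\ \text{ for all } i. \tag{2.3}$$

**Algorithm I: Standard SQP Method**

Choose $x_0$ and $\mu_0\in D$. For $k=0,1,2,\dots$:

1. If the constraints of (2.1) are inconsistent, stop.
2. Compute a KKT pair $(d_k,\mu_{k+1})$ of (2.1). If $d_k=0$, stop.
3. Choose $\alpha_k>0$ and set $x_{k+1}=x_k+\alpha_kd_k$.

Since the multipliers may diverge, we describe the iteration in the variables

$$\rho_k=\frac1{1+\|\mu_k\|_1},\qquad\lambda_k=\rho_k\mu_k,\qquad z_k=(x_k,\lambda_k,\rho_k).$$

Thus $\rho_k+\|\lambda_k\|_1=1$ and $\bar\alpha_k=\rho_{k+1}/\rho_k$. We also write

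$$s_k=\bar\alpha_kd_k,\qquad\tau_k=\alpha_k/\bar\alpha_k,$$

$$G(z)=\rho\nabla f(x)-\nabla g(x)\lambda,\qquad W(z)=\rho\nabla^2f(x)-\sum_i\lambda^i\nabla^2g_i(x),\qquad W_k=W(z_k).$$

The matrix $W$ is the structured Hessian of [4], although here $\rho$ is only a normalization. Multiplying the first equation in (2.3) by $\rho_{k+1}$ gives

$$G(x_k,\lambda_{k+1},\rho_{k+1})=-W_ks_k. \tag{2.4}$$

Taking the inner product with $d_k$ and using complementarity gives

$$d_k^TW_ks_k+\rho_k\nabla f(x_k)^Ts_k=\nu(x_k,\lambda_{k+1})\le v(x_k). \tag{2.5}$$

Equation (2.4) explains (1.1). For equality constraints, the iteration with $\alpha_k=\bar\alpha_k$ is Newton's method for $G(z)=0$, $\rho g(x)=0$, with the normalization imposed exactly. Solutions of this system with $\rho=0$ are generally not isolated, so they need a separate analysis. The feasible case is immediate.

**Proposition 2.1** *Let $(x_*,\mu_*)$ be a KKT pair of (1.2) satisfying linear independence of the active gradients, strict complementarity and second-order sufficiency. Then Algorithm I with $\alpha_k=\bar\alpha_k$, using the local subproblem solution described in the proof, converges locally and Q-quadratically to $(x_*,\mu_*)$.*

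**Proof.** Let $e_k$ be the distance from $(x_k,\mu_k)$ to $(x_*,\mu_*)$. By the classical theory [13], [10, Chapter 4], for small $e_k$ the subproblem has a local solution with the same active constraints as $x_*$ and with $(x_k+d_k,\mu_{k+1})=(x_*,\mu_*)+O(e_k^2)$. Hence $d_k=O(e_k)$ and $\bar\alpha_k-1=O(e_k)$. The steplength therefore changes the new iterate by $O(e_k^2)$. □

## 3 Fast Convergence to Certificates of Infeasibility

We call $(\hat x,\hat\lambda)$ a *Farkas pair* if

$$\hat\lambda\in D,\qquad\|\hat\lambda\|_1=1,\qquad\nabla g(\hat x)\hat\lambda=0,\qquad\hat\nu:=\nu(\hat x,\hat\lambda)>0. \tag{3.1}$$

An approximate form of (3.1) is part of the stopping test in [9]. Suppose that $g_i$ is concave when $b_i=\infty$ and affine otherwise. Then $\hat x$ minimizes the convex function $\nu(\cdot,\hat\lambda)\le v$, so $v\ge\hat\nu$ everywhere and the problem is infeasible.

Write $\hat z=(\hat x,\hat\lambda,0)$ and

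$$K(x)=\{u:\nabla g_i(x)^Tu\ge0\text{ for all }i,\text{ with equality if }b_i<\infty\}.$$

A matrix $A$ is *positive on* $K(x)$ if $u^TAu>0$ for every nonzero $u\in K(x)$. The next result gives the meaning of (3.1) without convexity. A point is called stationary if all directional derivatives there are nonnegative.

**Lemma 3.1** *The following statements are equivalent.*

*(i) The linearized constraints at $\hat x$ are inconsistent.*

*(ii) The point $\hat x$ belongs to a Farkas pair.*

*(iii) For some norm $N$, the point $\hat x$ is stationary for $v_N$ and $v_N(\hat x)>0$.*

*If (ii) holds, every $b_i$ is $0$ or $\infty$, and $W(\hat z)$ is positive on $K(\hat x)$, then $N$ can be chosen so that $\hat x$ is a strict local minimizer of $v_N$.*

**Proof.** Under (iii), $d=0$ minimizes the convex function giving the $N$-distance from $g(\hat x)+\nabla g(\hat x)^Td$ to $Y$. The minimum is positive, which proves (i). Under (i), the disjoint polyhedra $Y$ and $g(\hat x)+\operatorname{range}\nabla g(\hat x)^T$ can be strongly separated. The normalized separating vector satisfies (3.1).

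Assume (ii). Let $\hat y$ minimize $\hat\lambda^Ty$ over $Y$, put $r=\hat y-g(\hat x)$, and define

$$Pw=w-(\hat\lambda^Tw/\hat\nu)\,r,\qquad N(w)=|\hat\lambda^Tw|+\|Pw\|.$$

Then $N$ is a norm, $N(r)=\hat\nu$, and $v_N\ge\nu(\cdot,\hat\lambda)$. Hence $v_N(\hat x)=\hat\nu$, and (iii) follows from

$$\nu(\hat x+h,\hat\lambda)=\hat\nu+\tfrac12h^TW(\hat z)h+o(\|h\|^2).$$

For the last assertion, $Y$ is a cone and we take $\hat y=0$. Suppose that $0\ne h_j\to0$, that $y_j\in Y$, and that $w_j=y_j-g(\hat x+h_j)$ has $N(w_j)\le\hat\nu$. Then

$$\hat\nu+\tfrac12h_j^TW(\hat z)h_j+o(\|h_j\|^2)\le\hat\lambda^Tw_j\le\hat\nu-\|Pw_j\|.$$

Thus $w_j=r+O(\|h_j\|^2)$, that is, $y_j=\nabla g(\hat x)^Th_j+O(\|h_j\|^2)$. Any limit point $u$ of $h_j/\|h_j\|$ therefore lies in $K(\hat x)$ and satisfies $u^TW(\hat z)u\le0$, a contradiction. □

In particular, stopping in Step 1 of Algorithm I also yields a certificate. We use the following conditions.

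**Assumptions 3.2** *The pair $(\hat x,\hat\lambda)$ is a Farkas pair, and:*

*(a) (Rank) If $0\ne u\in K(\hat x)$, $\nabla g(\hat x)w=0$, and $w^i\nabla g_i(\hat x)^Tu=0$ for all $i$, then $w$ is a multiple of $\hat\lambda$.*

*(b) (Second order) The matrix $W(\hat z)$ is positive on $K(\hat x)$.*

Condition (a) holds if $\nabla g(\hat x)$ has rank $t-1$. It also holds, for any $t$, if every collection of at most $n+1$ constraint gradients is affinely independent. In that case at most $n$ gradients are orthogonal to $u$, and they admit only one linear relation. Condition (a) involves all the constraints and is not implied by the assumptions of [4].

Condition (b) is implied by those assumptions. For $u\in K(\hat x)$, the numbers $\hat\lambda^i\nabla g_i(\hat x)^Tu$ are nonnegative and sum to zero, so they all vanish. Under strict complementarity, $K(\hat x)$ thus lies in the null space used in [4, Assumption 3.2(d)].

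The proof tracks the residual

$$\epsilon_k=\|\nabla g(x_k)\lambda_k\|+\rho_k.$$

We first show that $s_k$ is short because $d_k$ is long. We then show that the normalized multipliers change by $O(\epsilon_k)$, whatever happens to the active set. Equation (2.4) then yields $\epsilon_{k+1}=O(\epsilon_k^2)$. All estimates are uniform over the KKT pairs of (2.1).

**Lemma 3.3** *Let Assumptions 3.2 hold, and let $\tilde z=(\hat x,\tilde\lambda,\tilde\rho)$ be any point at which $W(\tilde z)$ is positive on $K(\hat x)$. There is a $\gamma>0$ with the following property. If $z_k$ is close to $\tilde z$ and (2.1) is consistent, then (2.1) has a minimizer, and every KKT pair satisfies*

$$d_k^TW_kd_k\ge\gamma\|d_k\|^2,\qquad\|s_k\|=O(1/\|d_k\|). \tag{3.2}$$

*Moreover, $\|d_k\|\to\infty$ and $(\lambda_{k+1},\rho_{k+1})\to(\hat\lambda,0)$ as $z_k\to\tilde z$.*

**Proof.** By (2.2), every feasible $d$ satisfies

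$$\hat\nu/2\le\nu(x_k,\hat\lambda)\le d^T\nabla g(x_k)\hat\lambda=O(\|x_k-\hat x\|)\,\|d\|.$$

Hence $\|d\|\to\infty$ uniformly over the feasible set. Dividing the constraints by $\|d\|$ shows that every limit of $d/\|d\|$, as $z_k\to\tilde z$, lies in $K(\hat x)$. By compactness, $d^TW_kd\ge\gamma\|d\|^2$ for all feasible $d$ once $z_k$ is close to $\tilde z$. The objective of (2.1) is thus coercive on its feasible set and has a minimizer. For any KKT pair, (2.5) gives

$$\|s_k\|\,\big(\gamma\|d_k\|-\|\nabla f(x_k)\|\big)\le v(x_k). \tag{3.3}$$

This proves (3.2), and also $\rho_{k+1}\le\bar\alpha_k=\|s_k\|/\|d_k\|\to0$.

Now take any sequence of such subproblems along which $z_k\to\tilde z$, $d_k/\|d_k\|\to u$ and $\lambda_{k+1}\to\lambda'$. Then $\|\lambda'\|_1=1$, and (2.4) gives $\nabla g(\hat x)\lambda'=0$. Multiplying the complementarity conditions in (2.3) by $\rho_{k+1}/\|d_k\|$ gives $(\lambda')^i\nabla g_i(\hat x)^Tu=0$ in the limit. By Assumption 3.2(a), $\lambda'=\pm\hat\lambda$.

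Finally, (2.5) and (3.2) give $0\le\nu(\hat x,\lambda')\le-(\lambda')^Tg(\hat x)$. Since $-\hat\lambda^Tg(\hat x)\ge\hat\nu>0$, the minus sign is impossible. □

**Lemma 3.4** *Let Assumptions 3.2 hold. As $z_k\to\hat z$, every KKT pair of (2.1) satisfies*

$$\|s_k\|=O(\epsilon_k),\qquad s_k^TW_ks_k=\bar\alpha_k(\hat\nu+o(1)),\qquad\bar\alpha_k=O(\|s_k\|^2), \tag{3.4}$$

*and*

$$\|\lambda_{k+1}-\lambda_k\|=O(\epsilon_k). \tag{3.5}$$

**Proof.** Apply Lemma 3.3 with $\tilde z=\hat z$. Using (2.2) with $\lambda=\lambda_k$ gives $\hat\nu/2\le\epsilon_k\|d_k\|$, so $1/\|d_k\|=O(\epsilon_k)$ and $\|s_k\|=O(\epsilon_k)$. By (2.5), $d_k^TW_ks_k\to\hat\nu$. Multiplication by $\bar\alpha_k$ proves the rest of (3.4). In particular, $\rho_{k+1}<\rho_k$.

Let $\xi$ be either $\lambda_k$ or $\lambda_{k+1}$. In both cases $\nabla g(x_k)\xi=O(\epsilon_k)$, by definition or by (2.4). The numbers $\xi^i\nabla g_i(x_k)^Td_k/\|d_k\|$ therefore have sum $O(\epsilon_k)$. By (2.2), each is bounded below by $\nu_i(x_k,\xi)/\|d_k\|=O(\epsilon_k)$. Consequently,

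$$\xi^i\,\nabla g_i(x_k)^Td_k/\|d_k\|=O(\epsilon_k)\quad\text{for every }i. \tag{3.6}$$

Suppose that (3.5) fails. Put $\delta_k=\|\lambda_{k+1}-\lambda_k\|$ and choose a sequence of subproblems along which

$$z_k\to\hat z,\qquad\epsilon_k/\delta_k\to0,\qquad d_k/\|d_k\|\to u\in K(\hat x),\qquad(\lambda_{k+1}-\lambda_k)/\delta_k\to w.$$

Then $\nabla g(\hat x)w=0$, and (3.6) gives $w^i\nabla g_i(\hat x)^Tu=0$ for all $i$. Hence $w=c\hat\lambda$, and $c\ne0$ because $\|w\|=1$.

Both $\lambda_k$ and $\lambda_{k+1}$ tend to $\hat\lambda$. If $\hat\lambda^i\neq0$, their $i$th components eventually have the sign of $\hat\lambda^i$, so

$$(|\lambda^i_{k+1}|-|\lambda^i_k|)/\delta_k\to c|\hat\lambda^i|.$$

The same holds if $\hat\lambda^i=0$, since then $w^i=0$. Summing over $i$ gives $(\rho_k-\rho_{k+1})/\delta_k\to c$. But $0<\rho_k-\rho_{k+1}\le\epsilon_k$, so $c=0$, a contradiction. □

**Lemma 3.5** *Let Assumptions 3.2 hold. For $z_k$ close to $\hat z$ and $\tau\in[0,2]$,*

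$$G(x_k+\tau s_k,\lambda_{k+1},\rho_{k+1})=(\tau-1)W_ks_k+O(\epsilon_k\|s_k\|). \tag{3.7}$$

*Consequently, there is a constant $C$ such that, whenever $\tau_k\le2$,*

$$\|z_{k+1}-z_k\|\le C\epsilon_k,\qquad\epsilon_{k+1}\le C\big(\epsilon_k+|\tau_k-1|\big)\|s_k\|. \tag{3.8}$$

**Proof.** By Taylor's theorem and (2.4), the left side of (3.7) equals

$$-W_ks_k+\tau W(x_k,\lambda_{k+1},\rho_{k+1})s_k+O(\|s_k\|^2).$$

By Lemma 3.4, $s_k$, $\lambda_{k+1}-\lambda_k$ and $\rho_{k+1}-\rho_k$ are all $O(\epsilon_k)$. This proves (3.7) and the first bound in (3.8). The second follows from $\epsilon_{k+1}\le\|G(z_{k+1})\|+O(\rho_{k+1})$ and $\rho_{k+1}\le\bar\alpha_k=O(\|s_k\|^2)$. □

These estimates give the main result.

**Theorem 3.6** *Let Assumptions 3.2 hold. Run Algorithm I with $\alpha_k=\bar\alpha_k$ or, more generally, with $|\tau_k-1|\le M\epsilon_k$ for a fixed $M$. Suppose that either*

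*(i) $z_0$ is sufficiently close to $\hat z$, or*

*(ii) $\mu_0\in D$ is any fixed vector for which $\nabla^2_{xx}L(\hat x,\mu_0)$ is positive on $K(\hat x)$, and $x_0$ is sufficiently close to $\hat x$.*

*Then, for every choice of KKT pairs in Step 2, the primal iterates stay near $\hat x$. Either the algorithm stops at an inconsistent subproblem, or $z_k$ converges Q-quadratically to a point $z_*=(x_*,\lambda_*,0)$. In the latter case, $(x_*,\lambda_*)$ is a Farkas pair and $W(z_*)$ is positive on $K(x_*)$.*

**Proof.** In case (ii), $\tau_0$ is bounded. If the first subproblem is consistent, Lemma 3.3 with $\tilde z=(\hat x,\lambda_0,\rho_0)$ shows that $z_1\to\hat z$ as $x_0\to\hat x$. It therefore suffices to treat case (i).

By Lemmas 3.3–3.5, there is a ball about $\hat z$ in which each iteration either stops in Step 1 or is well defined and satisfies

$$\|z_{k+1}-z_k\|\le C\epsilon_k,\qquad\epsilon_{k+1}\le C'\epsilon_k^2\le\epsilon_k/2.$$

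Since $\epsilon_0=O(\|z_0-\hat z\|)$, we may assume that $\|z_0-\hat z\|+2C\epsilon_0$ is less than the radius of this ball. By induction, all iterates remain in it.

If the run is infinite, it converges to some $z_*$ with $\|z_k-z_*\|\le2C\epsilon_k$. The residual is a Lipschitz function of $z$ that vanishes at $z_*$, so $\epsilon_k=O(\|z_k-z_*\|)$. Therefore

$$\|z_{k+1}-z_*\|\le2CC'\epsilon_k^2=O(\|z_k-z_*\|^2).$$

At the limit, $\rho_*=0$, $\|\lambda_*\|_1=1$ and $\nabla g(x_*)\lambda_*=0$. If the ball is small enough, then $\nu(x_*,\lambda_*)>0$. Positivity of $W(z)$ on $K(x)$ also persists near $\hat z$, because the graph of $K$ is closed. □

### 3.1 Necessity of the Steplength

The ratio (1.1) is asymptotically the only fast choice. The following characterization is in the spirit of Dennis and Moré [7].

**Theorem 3.7** *Let Assumptions 3.2 hold. Suppose that an infinite run of Algorithm I, with arbitrary positive steplengths, satisfies $z_k\to\hat z$. Then $x_k\to\hat x$ Q-superlinearly if and only if $\alpha_k/\bar\alpha_k\to1$.*

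**Proof.** If $\tau_k\to1$, then (3.4) and (3.8) give $\|s_{k+1}\|=o(\|s_k\|)$. Hence

$$\|x_{k+1}-\hat x\|\le\sum_{j>k}\tau_j\|s_j\|=o(\|x_{k+1}-x_k\|),$$

which implies Q-superlinear convergence.

Conversely, Q-superlinear convergence gives $\hat x-x_k=\tau_ks_k+o(\tau_k\|s_k\|)$. Expanding about $\hat x$, we obtain

$$\nabla g(x_k)\hat\lambda=\tau_k\big(W_ks_k+o(\|s_k\|)\big).$$

For large $k$, $\lambda_{k+1}^i$ has the sign of $\hat\lambda^i$ whenever the latter is nonzero. By complementarity, equality then holds in (2.2) for $\lambda=\hat\lambda$ and $d=d_k$. Taking the inner product of the expansion with $s_k$, and using (3.2) and (3.4), gives

$$\bar\alpha_k\,\nu(x_k,\hat\lambda)=\tau_k(1+o(1))\,s_k^TW_ks_k=\tau_k\bar\alpha_k(\hat\nu+o(1)).$$

Thus $\tau_k\to1$. □

The steplength must therefore be found with vanishing relative error while it tends to zero. Backtracking over a fixed geometric grid guarantees accuracy only up to a constant factor.

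### 3.2 The Limit Cannot Be Prescribed

Theorem 3.6 does not assert that $x_*=\hat x$. The next result shows that, in general, no choice of Hessians or steplengths could give that conclusion with a comparable rate.

**Theorem 3.8** *Let $(\hat x,\hat\lambda)$ be a Farkas pair, and suppose that $\hat\lambda^j\ne0$ and $a=\nabla g_j(\hat x)\ne0$ for some $j$. There are $r_0,C>0$ with the following property. Let $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k\ge0$ and $d_k$ is any vector satisfying the constraints of (2.1). If the iterates stay within distance $r_0$ of $\hat x$ and converge to it, then*

$$|a^T(x_0-\hat x)|\le C\sum_{k\ge0}\|x_k-\hat x\|^2. \tag{3.9}$$

*In particular, fix $M\ge1$ and $q\in(0,1)$. The starting points from which $\|x_k-\hat x\|\le Mq^k\|x_0-\hat x\|$ can hold for all $k$ occupy at most a fraction $O(r)$ of the ball of radius $r$ about $\hat x$, as $r\to0$.*

**Proof.** Let $r_k=\max\{\|x_k-\hat x\|,\|x_{k+1}-\hat x\|\}$ and $p=\alpha_kd_k$, so that $\|p\|\le2r_k$. By (2.2), the numbers

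$$T_i=\hat\lambda^i\nabla g_i(x_k)^Tp-\alpha_k\nu_i(x_k,\hat\lambda)$$

are nonnegative, and

$$\sum_iT_i+\alpha_k\nu(x_k,\hat\lambda)=p^T\nabla g(x_k)\hat\lambda=O(r_k^2).$$

For small $r_0$ we have $\nu(x_k,\hat\lambda)\ge\hat\nu/2$, so both $\alpha_k$ and $T_j$ are $O(r_k^2)$. Hence $\nabla g_j(x_k)^Tp=O(r_k^2)$, and thus $a^Tp=O(r_k^2)$. Summing over $k$ proves (3.9).

Under the stated linear estimate, (3.9) confines $x_0$ to a slab of width $O(r^2)$. □

Under the assumptions of [4], this theorem applies whenever some constraint is active at $\hat x$. Relaxed subproblems are then needed for fast local convergence to $\hat x$ itself. Under Assumptions 3.2, they are not needed for fast convergence to a certificate.

## 4 Steplength Selection

### 4.1 Powell's Merit Function

An established line search can find the ratio (1.1) by itself. Building on Han [8], Powell [12] used the merit function

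$$\Phi_k(x)=f(x)+\sum_i\sigma_k^iv_i(x),$$

with weights

$$\sigma_0^i=|\mu_1^i|,\qquad\sigma_k^i=\max\big\{|\mu_{k+1}^i|,\tfrac12(\sigma_{k-1}^i+|\mu_{k+1}^i|)\big\}.$$

His implementation used quasi-Newton matrices and an inexact search. We keep the exact Hessian and use an exact search: $\alpha_k$ is the largest $\alpha\in[0,1]$ such that $\Phi_k$ is nonincreasing along the segment from $x_k$ to $x_k+\alpha d_k$.

**Theorem 4.1** *Let Assumptions 3.2 hold. Suppose that $\nu_i(\hat x,\hat\lambda)>0$ whenever $\hat\lambda^i\ne0$, so that each constraint in the certificate is violated on the corresponding side. Run Algorithm I with this line search.*

*(a) If $z_k\to\hat z$, the convergence is Q-quadratic.*

*(b) If $\hat\lambda$ has no zero component and $z_0$ is sufficiently close to $\hat z$, the conclusions of Theorem 3.6 hold. The limit of an infinite run is then an infeasible stationary point of the weighted $\ell_1$ measure $\sum_i|\lambda_*^i|v_i$.*

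**Proof.** Let $\omega_k$ be the sum of $|\lambda_{k+1}^i|$ over the indices with $\hat\lambda^i=0$. We claim that

$$|\tau_k-1|=O(\epsilon_k+\omega_k) \tag{4.1}$$

whenever $z_k$ is near $\hat z$ and $\rho_k=\min_{j\le k}\rho_j$.

For $k\ge1$, induction gives $\sigma_{k-1}^i\le\max_{j\le k}|\mu_j^i|\le1/\rho_k$. Hence, for all $k\ge0$,

$$0\le\rho_{k+1}\sigma_k^i-|\lambda_{k+1}^i|\le\bar\alpha_k=O(\|s_k\|^2).$$

Consider the decomposition

$$\rho_{k+1}\Phi_k=(\rho_{k+1}f-\lambda_{k+1}^Tg)+\sum_i\big(\lambda_{k+1}^ig_i+|\lambda_{k+1}^i|v_i\big)+\sum_i\big(\rho_{k+1}\sigma_k^i-|\lambda_{k+1}^i|\big)v_i$$

along $x_k+\tau s_k$, as a function of $\tau\in[0,2]$. By (3.7), the first term has derivative

$$(\tau-1)s_k^TW_ks_k+O(\epsilon_k\|s_k\|^2).$$

The last sum has Lipschitz constant $O(\|s_k\|^3)$.

In the middle sum, the terms with $\hat\lambda^i\ne0$ are constant, by the violation hypothesis. If $\hat\lambda^i=0\ne\lambda_{k+1}^i$, then constraint $i$ is active in (2.1), so $\nabla g_i(x_k)^Ts_k=O(\bar\alpha_k)=O(\|s_k\|^2)$. Along the segment, $g_i$ and $v_i$ then have Lipschitz constants $O(\|s_k\|^2)$. The middle sum thus has Lipschitz constant $O(\omega_k\|s_k\|^2)$.

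Since $s_k^TW_ks_k\ge\gamma\|s_k\|^2$, the merit function strictly decreases on $[0,1-\delta]$ and strictly increases on $[1+\delta,2]$, for some $\delta=O(\epsilon_k+\omega_k)$. As $2\bar\alpha_k<1$, this proves (4.1).

In case (a), $\rho_k$ eventually decreases to zero, so (4.1) applies for all large $k$. By (3.5), $\epsilon_k+\omega_k=O(\|z_k-\hat z\|)$. Then (3.8) gives $\epsilon_{k+1}=O(\|z_k-\hat z\|\,\epsilon_k)$, and eventually $\epsilon_{k+1}\le\epsilon_k/2$. Therefore

$$\|z_{k+1}-\hat z\|\le2C\epsilon_{k+1}=O(\|z_k-\hat z\|^2).$$

In case (b), $\omega_k=0$, and $\rho_k$ decreases while the iterates remain near $\hat z$. The induction in Theorem 3.6 therefore applies. Near $x_*$, the weighted measure equals $\nu(\cdot,\lambda_*)$, which is positive and has zero gradient at $x_*$. □

### 4.2 Remote Starting Points

To start far from a solution, we combine (1.1) with Han's line search on $\phi(x;\pi)=\pi f(x)+v(x)$. The safeguard is a familiar one (see, e.g., [10]): a fast step is accepted if it improves sufficiently on a recorded residual. One residual serves for both outcomes:

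$$E(z)=\|G(z)\|+\rho v(x)+\max\{-\nu(x,\lambda),0\}.$$

**Algorithm II: Safeguarded SQP Method**

Choose $x_0$, $\mu_0\in D$, $\beta>0$, $\eta\in(0,1)$ and $\bar E>0$. For $k=0,1,2,\dots$:

1. Form $B_k$ by adding to $W_k$ the least nonnegative multiple of $I$ that gives $B_k\succeq\beta I$.
2. Solve (2.1) with Hessian $B_k/\rho_k$ to obtain $(d_k,\mu_{k+1})$. Stop if it is inconsistent or if $d_k=0$.
3. Let $z_k^+=(x_k+s_k,\lambda_{k+1},\rho_{k+1})$. If $E(z_k^+)\le\bar E/2$, *accept* this point: set $z_{k+1}=z_k^+$ and $\bar E=E(z_k^+)$.
4. Otherwise, set $\pi_k=\min_{j\le k+1}\rho_j$ and $\Delta_k=v(x_k)-\pi_k\nabla f(x_k)^Td_k$. Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest element of $\{1,\frac12,\frac14,\dots\}$ satisfying
$$\phi(x_k+\alpha_kd_k;\pi_k)\le\phi(x_k;\pi_k)-\eta\alpha_k\Delta_k.$$

**Theorem 4.2** *Suppose that Algorithm II does not stop and that $\{x_k\}$ is bounded. Then infinitely many points are accepted. Every limit point $z_*$ of the accepted points satisfies one of the following:*

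*(i) $\rho_*>0$ and $(x_*,\lambda_*/\rho_*)$ is a KKT pair of (1.2).*

*(ii) $\rho_*=0$ and $(x_*,\lambda_*)$ is a Farkas pair.*

*(iii) $\rho_*=0$, $\nabla g(x_*)\lambda_*=0$ and $\nu(x_*,\lambda_*)=0$.*

*Suppose further that one such limit point has $W(z_*)\succ\beta I$, and satisfies either (i) with linear independence and strict complementarity, or (ii) with Assumption 3.2(a). Then $\alpha_k=\bar\alpha_k$ for all large $k$, and $z_k\to z_*$ Q-quadratically.*

**Proof.** Relations (2.4), (2.5) and (3.3) hold with $B_k$ and $\beta$ in place of $W_k$ and $\gamma$, and $\{B_k\}$ is bounded. From (2.5),

$$\rho_{k+1}\nabla f(x_k)^Td_k\le v(x_k)-\beta\bar\alpha_k\|d_k\|^2.$$

Since $\pi_k\le\rho_{k+1}$, it follows that

$$\Delta_k\ge\beta(\pi_k/\rho_k)\|d_k\|^2>0. \tag{4.2}$$

The directional derivative of $\phi(\cdot;\pi_k)$ along $d_k$ is at most $-\Delta_k$, so Step 4 is well defined.

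Feasibility of $d_k$ gives $\rho_{k+1}v(x_k)\le\rho_k\|\nabla g(x_k)^Ts_k\|_1$. Together with (2.4), (2.5) and Lipschitz continuity, this shows that $E(z_k^+)=O(\|s_k\|)$ whenever $\|s_k\|\le1$. Also, $\bar E$ stays positive, since an accepted point with $E=0$ is a KKT point at which the algorithm would stop.

Suppose that only finitely many points are accepted. To reach a contradiction, it suffices to show that $\liminf\|s_k\|=0$. If $\{d_k\}$ is unbounded, this follows from (3.3).

If $\{d_k\}$ is bounded, there is a constant $C>0$ such that

$$\phi(x_k+\alpha d_k;\pi_k)\le\phi(x_k;\pi_k)-\alpha\Delta_k+C\alpha^2\quad\text{for }\alpha\in[0,1].$$

Hence $\alpha_k\ge\min\{1,(1-\eta)\Delta_k/(2C)\}$. As in [3], consider the shifted merit values $\pi_k(f(x_k)-\inf_jf(x_j))+v(x_k)$. They are nonnegative and, because $\pi_k$ is nonincreasing, they eventually decrease by at least $\eta\alpha_k\Delta_k$ per iteration. Thus $\Delta_k\to0$.

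If $\pi_k$ is bounded away from zero, then $d_k\to0$ by (4.2) and $\bar\alpha_k$ is bounded, so $s_k\to0$. Otherwise, $\pi_k=\rho_{k+1}\le\rho_k$ infinitely often. At these iterations, (4.2) gives $\Delta_k\ge\beta\bar\alpha_k\|d_k\|^2\ge\beta\|s_k\|^2$. This completes the contradiction.

Infinitely many points are therefore accepted, and $E(z_*)=0$ at each of their limit points. If $\rho_*=0$, then (ii) or (iii) holds. If $\rho_*>0$, then $x_*$ is feasible, so each $\nu_i(x_*,\lambda_*)$ is nonpositive. Their sum is nonnegative, so all vanish and (i) holds.

For the last assertion, note that $B_k=W_k$ near $z_*$. We show that, for $z_k$ near $z_*$,

$$E(z_k^+)=O(E(z_k)^2). \tag{4.3}$$

In case (ii), $v$ and $\nu$ are bounded away from zero near $z_*$. Thus $E(z_k)$ and $\epsilon_k$ agree up to constant factors, and Lemma 3.5 gives (4.3).

In case (i), both $\nabla_xL$ and $v$ are $O(E)$ near $z_*$. Since $\nu_i\le v$ and $\sum_i\nu_i\ge-E$, every $\nu_i$ is $O(E)$. It follows that the multipliers of inactive constraints are $O(E)$. By strict complementarity, so are the residuals of active inequalities, while those of equations are bounded by $v$. Together with $\nabla_xL$, these quantities are the residuals of a square KKT system with nonsingular Jacobian. Hence $E(z_k)$ and $\|z_k-z_*\|$ agree up to constant factors. The subproblem has a unique KKT pair, so Proposition 2.1 gives (4.3).

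At an accepted point $z_k$ we have $\bar E=E(z_k)$. Choose one sufficiently close to $z_*$. By (4.3) and induction, all later trial points are accepted, and the run coincides with Algorithm I with steplength (1.1). Proposition 2.1 or Theorem 3.6 gives Q-quadratic convergence. The limit is $z_*$, because $z_*$ is a limit point. □

## 5 Examples

In the following examples the iteration is available in closed form. They illustrate the theory; no software tests were performed.

**Example 1.** Let $n\ge2$ and $c\ne0$, and consider

$$\min\ c^Tx\quad\text{s.t.}\quad-\tfrac12(1+\|x\|^2)\ge0.$$

The only Farkas pair is $(0,1)$. It satisfies Assumptions 3.2, and $\hat x=0$ minimizes $v$. With steplength (1.1), equation (2.4) becomes

$$x_{k+1}=-\frac{(\rho_k-\rho_{k+1})x_k+\rho_{k+1}c}{1-\rho_k}.$$

Fix $\mu_0>0$ and take a small $x_0$ that is not a multiple of $c$. Since $\rho_{k+1}<\rho_k$, no later iterate is a multiple of $c$, so the run is infinite. By Theorem 3.6, $z_k\to(0,1,0)$ Q-quadratically, although $\|d_k\|\to\infty$ and $\alpha_k\to0$. Unbounded directions and vanishing steplengths therefore do not by themselves restrict standard SQP to a linear rate.

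**Example 2.** The problem `unique` of [4] is

$$\min\ p+q\quad\text{s.t.}\quad q-p^2-1\ge0,\qquad0.3(1-e^q)\ge0.$$

The measure $v$ is minimized at $(0,1)$. Farkas pairs exist along the whole segment $p=0$, $q+e^{-q}<2$, and all of them satisfy Assumptions 3.2. When both constraints are active in (2.1),

$$d_q=e^{-q}-1,\qquad d_p=\frac{q-p^2-1+d_q}{2p},$$

$$\mu_+^1=-\frac{1+2\mu^1d_p}{2p},\qquad\mu_+^2=\frac{\mu_+^1-1}{0.3e^q}-\mu^2d_q.$$

Table 1 evaluates this recursion with steplength (1.1) from the starting point $(3,2)$ used in [4]. We chose $\mu_0=(10,10)$ so that both constraints stay active.

Table 1: Iterates for Example 2

| $k$ | $p_k$ | $q_k$ | $\rho_k$ | $\Vert d_k\Vert$ | $\bar\alpha_k$ |
|---|---|---|---|---|---|
| 0 | 3.0e+00 | 2.000 | 4.8e-02 | 1.7e+00 | 1.3e+00 |
| 1 | 1.1e+00 | 0.872 | 6.2e-02 | 1.0e+00 | 1.2e+00 |
| 2 | 5.5e-02 | 0.189 | 7.3e-02 | 9.0e+00 | 6.7e-03 |
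| 3 | -5.3e-03 | 0.188 | 4.9e-04 | 9.2e+01 | 5.8e-05 |
| 4 | -5.0e-06 | 0.188 | 2.8e-08 | 9.9e+04 | 5.0e-11 |
| 5 | -2.8e-13 | 0.188 | 1.4e-18 | | |

The distance $|p_k|$ to the segment falls rapidly, while $q_k$ settles far from $1$. This is the behavior described by Theorems 3.6 and 3.8. Since both constraint functions are concave, the certificate near $(0,0.188)$ proves infeasibility just as the one at $(0,1)$ does.

## References

[1] P. Armand and N. N. Tran. An augmented Lagrangian method for equality constrained optimization with rapid infeasibility detection capabilities. *Journal of Optimization Theory and Applications*, 181:197–215, 2019.

[2] J. V. Burke. A sequential quadratic programming method for potentially infeasible mathematical programs. *Journal of Mathematical Analysis and Applications*, 139:319–351, 1989.

[3] J. V. Burke, F. E. Curtis, and H. Wang. A sequential quadratic optimization algorithm with rapid infeasibility detection. *SIAM Journal on Optimization*, 24:839–872, 2014.

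[4] R. H. Byrd, F. E. Curtis, and J. Nocedal. Infeasibility detection and SQP methods for nonlinear optimization. *SIAM Journal on Optimization*, 20:2281–2299, 2010. Citations refer to the preprint of October 16, 2008.

[5] R. H. Byrd, M. Marazzi, and J. Nocedal. On the convergence of Newton iterations to non-stationary points. *Mathematical Programming*, 99:127–148, 2004.

[6] Y.-H. Dai, X.-W. Liu, and J. Sun. A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs. arXiv:1807.02900, 2018.

[7] J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Mathematics of Computation*, 28:549–560, 1974.

[8] S. P. Han. A globally convergent method for nonlinear programming. *Journal of Optimization Theory and Applications*, 22:297–309, 1977.

[9] O. Hinder and Y. Ye. A one-phase interior point method for nonconvex optimization. arXiv:1801.03072, 2018.

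[10] A. F. Izmailov and M. V. Solodov. *Newton-Type Methods for Optimization and Variational Problems*. Springer, 2014.

[11] M. Kratzer. Stepsize control for Newton's method in the presence of singularities. arXiv:1307.8411, 2013.

[12] M. J. D. Powell. A fast algorithm for nonlinearly constrained optimization calculations. In *Numerical Analysis*, Lecture Notes in Mathematics 630, pages 144–157. Springer, 1978.

[13] S. M. Robinson. Perturbed Kuhn–Tucker points and rates of convergence for a class of nonlinear-programming algorithms. *Mathematical Programming*, 7:1–16, 1974.

[14] M. J. Todd. Detecting infeasibility in infeasible-interior-point methods for optimization. In *Foundations of Computational Mathematics, Minneapolis 2002*, pages 157–192. Cambridge University Press, 2004.

[15] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming*, 88:565–574, 2000.
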